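# On repetition in reactive control architectures, with a planarity criterion for Behavior Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An action may appear at several leaves of a Behavior Tree (BT). We ask which decision structures can be rewritten as BTs, or as generalised Behavior Trees ($k$-BTs), when such repetition is allowed. Actions are black boxes, and no Decorators, constants or new conditions may be added. We show that a structure has an equivalent $k$-BT exactly when its return value is monotone on every pair of return values. If its own actions are distinct, this holds exactly when each two-label restriction has a planar drawing that respects the labels, which can be tested in time $O(k^2n)$ for $n$ nodes. For such structures and each fixed $k\ge2$, the worst-case size of the smallest equivalent $k$-BT is $n^{\Theta(\log n)}$. We also classify the classes of structures on $k$ labels that contain the $k$-BTs and are closed under equivalence and substitution: there is exactly one for each graph on the $k$ labels. As a consequence, every decision structure is equivalent to one of essential complexity at most 2.

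## 1 Introduction

A control architecture is judged both by the behavior it produces and by the form in which that behavior is written. A designer who inherits a tangled controller may want to change the form and keep the behavior. The actions often come from a library and cannot be edited, but they can be rearranged and used more than once.

Biggar, Zamani and Shames [1] introduced *decision structures* as a common language for reactive architectures. They decomposed each structure into modules and measured its least modular part by *essential complexity*. The structures of essential complexity 1 are exactly those *structurally equivalent* to a $k$-BT. Structural equivalence matches nodes one to one, so it does not allow an action to be copied.

Copying makes a difference. Consider the structure with arcs

$$t\xrightarrow{\mathbf s}y,\qquad t\xrightarrow{\mathbf f}x,\qquad y\xrightarrow{\mathbf f}z,\qquad x\xrightarrow{\mathbf s}z, \tag{1}$$

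where $\mathbf s$ and $\mathbf f$ denote Success and Failure. It has no path through all its nodes, so it is not structurally equivalent to any BT. Yet in every state it selects the same action as the BT

$$(t\to y)\;?\;\big((t\;?\;x)\to z\big). \tag{2}$$

If the arc out of $y$ is relabelled $\mathbf s$, then no BT on these actions is equivalent to it, however large.

This paper answers the question: *how much modularity can be gained by repeating actions, and at what cost?* For black-box actions and $k\ge2$ arc labels, our results are as follows.

1. **Classification.** A structure is equivalent to a $k$-BT if and only if it is monotone on every pair of labels. More generally, exactly $2^{\binom k2}$ classes contain the $k$-BTs and are closed under equivalence and substitution. Repetition can always bring essential complexity down to at most 2.
2. **Planarity.** For structures with distinct actions, monotonicity on a pair is a planarity condition, checkable in linear time.
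3. **Cost.** For fixed $k$, if an $n$-node structure with distinct actions has an equivalent $k$-BT, then it has one with $n^{O(\log n)}$ leaves. The exponent is optimal up to a constant factor, already for two labels.

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 develops tools for building equivalent structures. Sections 5, 6 and 7 state the three results, Section 8 works through an example, and Section 9 concludes. Proofs are in the Appendix.

## 2 Related Work and Contributions

The closest result is the characterisation of $k$-BTs up to structural equivalence in [1]. That paper notes that upward planarity is necessary, but not sufficient, for a structure to be a BT. We show that a labelled form of planarity becomes both necessary and sufficient once the BT may repeat actions.

Other comparisons of architectures give the tree additional resources. The expressiveness hierarchy of [3] allows conditions that test the whole input, and it uses a Negation Decorator to handle the return values of actions. The translation of Decision Trees in [4] assumes that actions always return Running. Short-circuit logics [5, 6] axiomatise Sequence and Fallback together with negation and constants. We know of no earlier description of what $k$-BTs [2] can express from the given actions alone.

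For two labels, the Boolean counterpart of our classification is part of Post's lattice [7]: no clone lies strictly between the one generated by $\wedge,\vee$ and the idempotent functions. This does not settle the question for BTs. A monotone formula may read any variable, whereas a BT that ticks an action too early may be stopped there by Running. For more labels we use the majority interpolation argument of Baker and Pixley [8].

Planarity has appeared before in the study of decision diagrams. The superpositional graphs studied by Peder and Tombak [9] are essentially the decision structures of BTs, and are described by a Hamiltonian path together with non-crossing conditions. Sasao and Butler [10] give planar diagrams for certain monotone functions.

Our upper bound uses Savitch's halving recursion [11]. With two labels, that recursion would require negation, which we avoid by interleaving two binary searches. Lower bounds of the form $n^{\Omega(\log n)}$ for monotone formulas go back to [12, 13], but we need a planar instance. We build one that encodes greater-than comparisons and apply Razborov's rank method [14]. The rank calculation specialises the lifting and pebbling method of de Rezende et al. [15], and we claim no novelty for that method.

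## 3 Preliminaries

### 3.1 Decision structures and $k$-BTs

Fix $k\ge2$ and $K=\{1,\dots,k\}$. We treat actions as names. A *state* assigns to each action a value in $K$ or the value Running, and every such assignment is allowed. This is what we mean by *black-box* actions.

A *decision structure* [1] is a finite acyclic directed graph with one source and no parallel arcs. Its nodes are labelled by actions, and the arcs out of each node have distinct labels from $K$. Execution starts at the source. At each node we *tick* the action and follow the arc labelled by its value. If there is no such arc, the structure *selects* that action and *returns* its value.

The *size* of a structure is its number of nodes. It is *repetition-free* if its nodes carry distinct actions. For $A\subseteq K$, the *restriction* $Z|_A$ is obtained by deleting arcs with labels outside $A$ and then deleting unreachable nodes.

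To *substitute* $Y$ for an action $x$ in $Z$ is to perform the module expansion of [1] at every node labelled $x$. The result executes like $Z$, except that it executes $Y$ whenever $Z$ would tick $x$.

The structure $Y*_iY'$ executes $Y$, and continues with $Y'$ if $Y$ returns $i$. An *$A$-BT* is built from single actions by the operators $*_i$ with $i\in A$, so its size is its number of leaves. A *$k$-BT* is a $K$-BT. An *$A$-combination* of some structures is obtained by substituting them for the leaves of an $A$-BT. When working with two labels we call them $\mathbf s,\mathbf f$, and write $\to$ for $*_{\mathbf s}$ and $?$ for $*_{\mathbf f}$.

The *branch* $B_{ab}(x,y,z)$, for $a\ne b$, has the two arcs $x\xrightarrow{a}y$ and $x\xrightarrow{b}z$.

We recall essential complexity from [1]. A *module* is a node set $M$ inducing a decision structure, such that:

- all arcs entering $M$ go to its source;
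- if an $r$-arc leaves $M$ for a node $v$, then every node of $M$ has an $r$-arc that stays in $M$ or goes to $v$.

The *module decomposition* recursively takes the quotient by the partition into maximal proper modules or, when these overlap, by the modular partition giving the longest one-label path. The *essential complexity* is the largest cyclomatic complexity of these quotients. Paths have cyclomatic complexity 1 and branches have cyclomatic complexity 2.

### 3.2 Equivalence

**Definition 3.1.** Two structures are *equivalent* if they select the same action in every state.

Equivalent structures therefore define the same action selection mechanism, whatever the actions turn out to be.

**Lemma 3.2.** Equivalent structures tick the same set of actions in every state.

## 4 Constructing equivalent structures

We build an equivalent structure in three stages. First we obtain the right return value, then the right selected action, and finally the right response to Running. Throughout this section $Z$ has labels in $A\subseteq K$, where $|A|\ge2$.

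**Definition 4.1.** A *run* of $Z$ is the restriction of an $A$-valued state to the actions that $Z$ ticks in it, listed in order of first tick. On a run $p$, let $\operatorname{sel}(p)$ be the action selected by $Z$ and $\operatorname{val}(p)$ its value.

A structure $T$ is *safe* on $p$ if, executed with the values in $p$, it ticks no action outside $p$. We then write $T(p)$ for the value it returns. We call $T$ *faithful* to $Z$ if on every run $p$ it is safe and selects $\operatorname{sel}(p)$.

**Lemma 4.2.** Let $T$ be faithful to $Z$.

(a) Some $A$-combination of $T$ and the actions of $Z$ is equivalent to $Z$.

(b) If $Z$ is repetition-free and $T$ has labels in $A$, then $T$ itself is equivalent to $Z$.

A *selection tree* for $Z$ is a finite rooted tree whose vertices are labelled by structures, and in which the edges out of each vertex carry distinct values of $A$. A run descends the tree by following the values returned by the labels. We require that every run $p$ meets only labels that are safe on it, and reaches a leaf whose label selects $\operatorname{sel}(p)$.

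**Lemma 4.3 (Selection).** Suppose that $V$ is safe and returns $\operatorname{val}(p)$ on every run $p$. Given a selection tree, there is a faithful $A$-combination that uses $V$ once and the label of each vertex at most $|A|$ times.

### 4.1 Two return values

Let $A=\{\mathbf s,\mathbf f\}$. We say that $T$ *separates* a set $P$ of runs from a set $Q$ if it is safe on $P\cup Q$, succeeds on $P$ and fails on $Q$.

In intermediate constructions we allow constant leaves $\mathsf S$ and $\mathsf F$. They can be removed by replacing $\mathsf S\to Y$ and $Y\to\mathsf S$ with $Y$, replacing $\mathsf F\to Y$ and $Y\to\mathsf F$ with $\mathsf F$, and dually for $?$. These replacements preserve safety and return values on runs, and do not increase size. If $P$ and $Q$ are both nonempty, no constant remains.

**Lemma 4.4 (Sorting).** Let $P,Q$ be disjoint sets of runs. Let $D_1,\dots,D_N$ be a partition of $P\cup Q$ into nonempty blocks, each contained in $P$ or in $Q$. Suppose that:

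- for each $r$, a *guard* $U_r$ of size at most $g$ separates $D_r\cup\dots\cup D_N$ from the earlier blocks;
- whenever $r<t$, $D_r\subseteq P$ and $D_t\subseteq Q$, some $Y_{rt}$ of size at most $y$ separates $D_r$ from $D_t$.

Then a combination of these structures and constants, of size at most $N^2(g+y)$, separates $P$ from $Q$.

The lemma is useful because $Y_{rt}$ has to be safe on only two blocks.

### 4.2 Three or more return values

**Lemma 4.5 (Interpolation).** Let $\Sigma\subseteq A^\ell$ be nonempty, and let $\varphi:\Sigma\to A$ send each vector to one of its entries. Suppose that for all $u,u'\in\Sigma$, either their entries together include at least three values, or some coordinate $i$ has $u_i=\varphi(u)$ and $u'_i=\varphi(u')$. Then some $A$-BT on $\ell$ actions returns $\varphi(u)$ on every $u\in\Sigma$.

**Lemma 4.6 (Gluing).** Let $|A|\ge3$, and let $Z$ have $n$ nodes. For each $c\in A$, let $\Gamma_c$ be equivalent to $Z|_{A\setminus\{c\}}$. Then some $A$-combination of the $\Gamma_c$ and the actions of $Z$ is faithful to $Z$. For fixed $|A|$, it uses $n^{O(\log n)}$ copies of them.

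So every obstruction to rewriting already appears on two labels.

## 5 Classifying architectures

**Definition 5.1.** An *architecture* is a set of decision structures with labels in $K$ that contains all $k$-BTs and is closed under equivalence and under substitution of its members into one another.

Extending $k$-BTs by any collection of control flow nodes, each described by a decision structure, generates an architecture.

**Definition 5.2.** A structure is *monotone on* a pair $\{a,b\}\subseteq K$ if, with the order $a<b$, its return value is a monotone function on $\{a,b\}$-valued states. Reversing the order gives the same condition. For a simple graph $G$ with vertex set $K$, let $\mathcal C_G$ be the set of structures that are monotone on every edge of $G$.

**Theorem 5.3.** The map $G\mapsto\mathcal C_G$ is a bijection from graphs on $K$ to architectures. The architecture $\mathcal C_G$ is generated by the branches $B_{ab}$ for which $\{a,b\}$ is not an edge of $G$.

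Taking $G$ complete gives the following.

**Corollary 5.4.** A decision structure is equivalent to a $k$-BT if and only if it is monotone on every pair of labels.

For $k=2$ there are only two architectures. Adding to BTs any one two-label structure that they cannot already express makes every two-label structure expressible. Taking $G$ empty gives the other extreme.

**Corollary 5.5.** Every decision structure is equivalent to one built from its own actions by the operators $*_i$ and the branches $B_{ab}$. The least essential complexity of an equivalent structure is 1 if it is monotone on every pair, and 2 otherwise.

**Remark (Structured programming).** Corollary 5.5 is a reactive analogue of the Böhm–Jacopini theorem [17]. It needs no auxiliary variables, because an action ticked again in the same state returns the same value.

## 6 Characterising $k$-BTs by planarity

Monotonicity is a condition on exponentially many states. For repetition-free structures it can be read from the graph.

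Let $Z$ have labels in $\{\mathbf s,\mathbf f\}$. *Complete* it by adding an *entry* arc into its source, and a dangling *exit* arc for every missing $\mathbf s$-arc or $\mathbf f$-arc.

**Definition 6.1.** $Z$ is *label-planar* if its completion can be drawn without crossings in a horizontal strip so that:

- all arcs run strictly downward, the entry starts on the top boundary, and the exits end at distinct points of the bottom boundary;
- at every node, the $\mathbf f$-arc leaves to the left of the $\mathbf s$-arc;
- every $\mathbf f$-exit ends to the left of every $\mathbf s$-exit.

Exchanging the two labels reflects the drawing, so the definition applies to any unordered pair of labels.

**Theorem 6.2.** A repetition-free decision structure $Z$ is equivalent to a $k$-BT if and only if $Z|_{\{a,b\}}$ is label-planar for every pair $\{a,b\}\subseteq K$. If $Z$ has $n$ nodes, this can be decided in time $O(k^2n)$.

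## 7 The cost of repetition

Consider the repetition-free structures with at most $n$ nodes that are equivalent to a $k$-BT. Let $S_k(n)$ be the least number such that each of them has an equivalent $k$-BT with at most $S_k(n)$ leaves.

**Theorem 7.1.** For every fixed $k\ge2$, we have $S_k(n)=n^{\Theta(\log n)}$. The lower bound is attained by structures with two labels. It holds even if the tree only has to return the correct value on $\{\mathbf s,\mathbf f\}$-valued states.

Thus a structure may have an equivalent BT and still be superpolynomially smaller than every such tree. On the other hand, for repetition-free structures and fixed $k$, the exponential cost of listing all runs is never necessary.

## 8 Illustrative Example

In (1), let $t$ be Charged, $y$ be Survey, $x$ be Land and $z$ be Report. A charged drone surveys, and reports if the survey fails. Otherwise it lands, and reports once it has landed.

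Write $v_{\mathbf f},v_{\mathbf s}$ for the arcs out of $v$ in the completion. Place the nodes from top to bottom in the order $t,x,y,z$. The arcs crossing successive horizontal lines are

$$(t_{\mathbf f},t_{\mathbf s}),\quad (x_{\mathbf f},x_{\mathbf s},t_{\mathbf s}),\quad (x_{\mathbf f},x_{\mathbf s},y_{\mathbf f},y_{\mathbf s}),\quad (x_{\mathbf f},z_{\mathbf f},z_{\mathbf s},y_{\mathbf s}).$$

The two arcs into $z$ are adjacent and the exits are correctly ordered. So the structure is label-planar, and (2) is an equivalent BT.

Now suppose that the drone should report when the survey *succeeds*. The arcs into $z$ become $x_{\mathbf s}$ and $y_{\mathbf s}$, with the exit $y_{\mathbf f}$ between them. Algorithm 1 rejects this structure, so it has no equivalent BT.

**Remark (Context matters).** The branch $B_{12}(y,u,v)$ is not equivalent to any $k$-BT. However, it is a module of $x*_3B_{12}(y,u,v)$, whose two-label restrictions are all paths. An equivalent 3-BT for the larger structure is

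$$x*_3\big((y*_1x)*_2v\big)*_3\big((y*_2x)*_1u\big)*_3\big((y*_1u)*_2v\big).$$

Once $x$ has returned 3, ticking it again supplies a spare return value. So a structure can be equivalent to a $k$-BT even when one of its modules is not.

## 9 Conclusions and future work

For black-box actions, what $k$-BTs and their extensions can express is determined one pair of return values at a time. For repetition-free structures the criterion is planarity, and for fixed $k$ the worst-case cost of rewriting is $n^{\Theta(\log n)}$.

If some actions are known never to return certain values, our constructions remain valid, but more structures may become expressible. We have not classified that case. Nor have we determined the constant in the exponent of Theorem 7.1, or how it depends on $k$.

## A Algorithms

**Algorithm 1 (Sweep).** The input is a completed structure with labels in $\{\mathbf s,\mathbf f\}$ and a topological order $v_1,\dots,v_n$.

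1. Let $L_0$ be the list containing only the entry arc.
2. For $t=1,\dots,n$: reject if the arcs into $v_t$ are not consecutive in $L_{t-1}$. Otherwise form $L_t$ by replacing them with the $\mathbf f$-arc of $v_t$ followed by its $\mathbf s$-arc.
3. Accept if every $\mathbf f$-exit precedes every $\mathbf s$-exit in $L_n$, and reject otherwise.

With a doubly linked list, step $t$ takes time proportional to the in-degree of $v_t$. The total time is $O(n)$.

## B Proofs

### B.1 Section 3 and 4 proofs

*Proof of Lemma 3.2.* Suppose that in some state $Z$ ticks $x$ and $Z'$ does not. Change the value of $x$ to Running. Then $Z$ selects $x$, while the execution of $Z'$ is unchanged and does not select $x$. ∎

*Proof of Lemma 4.2.* (a) Let $A=\{a_1,\dots,a_m\}$ and define

$$Y;Y'=(\cdots((Y*_{a_1}Y')*_{a_2}Y')\cdots)*_{a_m}Y'.$$

This executes $Y$ and stops if $Y$ returns a value outside $A$. Otherwise it selects whatever $Y'$ selects.

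For a node $v$ of $Z$ with action $x$ and arcs $v\xrightarrow{r_i}v_i$, $1\le i\le j$, define recursively

$$W_v=x\,;\,(x*_{r_1}W_{v_1})\,;\,\cdots\,;\,(x*_{r_j}W_{v_j}).$$

By induction, $W_v$ ticks the same actions as $Z$ started at $v$, in the same order of first tick. It stops at the first value outside $A$, if there is one.

Take $v$ to be the source. If $Z$ meets a value outside $A$, then $Z$ and $W_v;T$ select the same action. Otherwise the state extends a run $p$, and both select $\operatorname{sel}(p)$.

(b) We claim that on each run $p$, the structure $T$ first ticks the actions in the order of $p$. Suppose instead that it has ticked exactly the first $j$ actions of $p$, and its next new action $v$ differs from the $(j+1)$st action $u$.

Identify actions with nodes. At each node at most one value leads directly to $v$, since there are no parallel arcs. As $|A|\ge2$, we can continue from $u$ along a path that avoids $v$. This gives a run with the same first $j$ values as $p$ that does not contain $v$. On that run $T$ still ticks $v$, contradicting safety.

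Since $T$ selects the last action of $p$, it ticks all of $p$ in order. Now take any state, change its values outside $A$ to values in $A$, and let $p$ be the resulting run. In the original state, $T$ and $Z$ execute as on $p$ until they tick the first action of $p$ with a value outside $A$, and both select that action. If there is none, both select $\operatorname{sel}(p)$. ∎

*Proof of Lemma 4.3.* Fix $i\in A$ and keep only the vertices reached by runs of value $i$. There is such a run, obtained from the state in which every action returns $i$.

For a leaf $\nu$, let $W_i(\nu)$ be its label. For an internal vertex $\nu$ with label $Y$, let $\nu_{j_1},\dots,\nu_{j_r}$ be its remaining children, indexed by their edge values, with $i$ listed first if it occurs. Put

$$W_i(\nu)=(\cdots(Y*_{j_1}W_i(\nu_{j_1}))\cdots)*_{j_r}W_i(\nu_{j_r}).$$

Consider a run $p$ of value $i$ that reaches $\nu$. After $Y$ it enters the structure for the correct child. By induction this is safe, selects $\operatorname{sel}(p)$ and returns $i$. No later operator in the expression is $*_i$, so nothing more is ticked.

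Let $W_i$ be the structure at the root. Then $(\cdots(V*_{a_1}W_{a_1})\cdots)*_{a_m}W_{a_m}$ is faithful. ∎

*Proof of Lemma 4.4.* Put $U_{N+1}=\mathsf F$. For each block $D_t\subseteq Q$, let $r_1>\dots>r_j$ index the earlier blocks contained in $P$, and put

$$C_t=U_{t+1}\;?\;(U_{r_1}\to Y_{r_1t})\;?\;\cdots\;?\;(U_{r_j}\to Y_{r_jt}).$$

Take the Sequence of the $C_t$ in increasing order of $t$, or $\mathsf S$ if $Q$ is empty. This has the stated size.

Let $p\in D_r\subseteq P$. If $r>t$, then $C_t$ succeeds at its first guard. If $r<t$, all guards before $U_r$ fail, and then $U_r$ and $Y_{rt}$ succeed. So every $C_t$ is safe and succeeds on $p$.

Let $q\in D_t\subseteq Q$. Every earlier $C_{t'}$ succeeds at its first guard. In $C_t$ the first guard fails, and every $Y_{rt}$ is safe and fails. So $C_t$ fails, and no later $C_{t'}$ is ticked. ∎

*Proof of Lemma 4.5.* We first treat $|\Sigma|\le2$. A single leaf suffices unless $\Sigma=\{u,u'\}$ with $u\ne u'$ and at least three values occur.

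Let $R$ be the set of pairs $(T(u),T(u'))$ over all $A$-BTs $T$. Suppose $T$ gives $(a,b)$ with $a\ne b$. Then $T*_ax_i$ gives $(u_i,b)$, and $T*_bx_i$ gives $(a,u'_i)$. So in any unequal pair of $R$, either component can be replaced by any entry of the corresponding vector.

Since $u\ne u'$, there is an unequal pair $(a,b)\in R$. By symmetry, assume that a third value $c$ occurs in $u$. Then $(c,b)\in R$, and hence both $(a,\varphi(u'))$ and $(c,\varphi(u'))$ lie in $R$. One of these pairs is unequal, so $(\varphi(u),\varphi(u'))\in R$.

Next we construct a majority operation. Assume $A=\{1,\dots,m\}$. Let $x\vee_iy$ be obtained from $x$ by applying $Y\mapsto Y*_jy$ for each $j\in A\setminus\{i\}$ in turn. It returns $i$ if $x$ does, and otherwise returns the value of $y$. Put

$$\mu_i(x,y,z)=(x*_iy)\vee_i\big((y*_iz)\vee_i(z*_ix)\big).$$

If the arguments take at most two values, then $\mu_i$ returns their majority value when $i$ is among them, and the value of $z$ otherwise. Define

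$$\mu(x,y,z)=\mu_m(x,y,\mu_{m-1}(x,y,\cdots\mu_1(x,y,z)\cdots)).$$

If $z$ agrees with $x$ or $y$, every stage returns that value. If $x$ and $y$ both return $j$, then stage $j$ and all later stages return $j$. So $\mu$ returns the majority value whenever there is one.

For $|\Sigma|\ge3$ we use the induction of [8]. Choose three distinct vectors. For each, take a tree that is correct on all of $\Sigma$ except possibly that vector. Applying $\mu$ to the three trees gives a tree that is correct on $\Sigma$. ∎

*Proof of Lemma 4.6.* Assume $A=\{1,\dots,m\}$. By Lemma 3.2, $\Gamma_c$ is safe on every run $p$ of $Z$. It returns $c$ if $c$ occurs in $p$, and otherwise it selects $\operatorname{sel}(p)$. Call $p$ *full* if every value of $A$ occurs in it.

*Tests on full runs.* On a full run, $\Gamma_c$ acts as the constant $c$. So $Y\mapsto Y*_i\Gamma_j$ changes the return value $i$ to $j$ and leaves other values alone.

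A bounded number of these changes turns an action $x$ into a test $[x=r]$, returning 1 if $x$ returns $r$ and 2 otherwise. First merge all values other than $r$. Then rename the two remaining values, using a third value if they must be swapped. We read 1 as true and 2 as false, and write $\wedge$ for $*_1$ and $\vee$ for $*_2$.

Number the nodes in topological order, and let $x_u$ be the action of node $u$. For $u\le v$ we define $R(u,v)$, which is safe on full runs visiting $u$ and tests whether they visit $v$. Put $R(u,u)=\Gamma_1$. For $u<v$, put

$$R(u,v)=\bigvee\big(R(u,u')\wedge[x_{u'}=r]\wedge R(v',v)\big),$$

where the disjunction ranges over arcs $u'\xrightarrow{r}v'$ with $u\le u'\le\lfloor(u+v)/2\rfloor<v'\le v$. An empty disjunction is $\Gamma_2$.

Each factor is ticked only when the run is known to visit its starting node, so it is safe. A run visiting $u$ and $v$ uses exactly one of these arcs, so the test is correct. The recursion has depth $O(\log n)$ and branching $O(mn)$, so it uses $n^{O(\log n)}$ copies.

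For each node $v$ with no $r$-arc, $E_{v,r}=R(1,v)\wedge[x_v=r]$ tests whether a full run ends at $v$ with value $r$. Put

$$E_r=\Gamma_1*_1\Big(\Gamma_2*_2\big(\cdots(\Gamma_m*_m\textstyle\bigvee_vE_{v,r})\big)\Big).$$

Only full runs reach the disjunction, so $E_r$ is safe on all runs.

*The return value.* Let $\tau(p)\in A^{2m}$ list the values of all $\Gamma_c$ and $E_r$ on $p$. Its entries are exactly the values occurring in $p$. It determines $\operatorname{val}(p)$: this is $\Gamma_c(p)$ if $c$ is missing from $p$, and for a full run it is the unique $r$ with $E_r(p)=1$.

If two runs together contain at most two values, some $c$ is missing from both, and the coordinate $\Gamma_c$ is correct on both. So Lemma 4.5 gives a tree computing $\operatorname{val}(p)$ from $\tau(p)$. Its size is bounded in terms of $m$, because there are only finitely many possibilities for $\Sigma$ and $\varphi$. Substituting the $\Gamma_c$ and $E_r$ into it gives the structure $V$ required by Lemma 4.3.

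*The selection tree.* Query $\Gamma_1,\dots,\Gamma_m$ in turn. If $\Gamma_c$ does not return $c$, move to a leaf labelled $\Gamma_c$. If this never happens, the run is full. Then query the $E_{v,r}$ in turn, and move to a leaf labelled $x_v$ when one is true. This tree has $O(n)$ vertices for fixed $m$, and Lemma 4.3 completes the proof. ∎

### B.2 Section 5 proofs

*Proof of Theorem 5.3.* We begin with an observation: if a structure has no $b$-arcs, then it is monotone on every pair $\{a,b\}$. Indeed, on $\{a,b\}$-valued states it returns $a$ exactly when every action on the path of $a$-arcs from its source returns $a$.

In particular, each $x*_iy$ is monotone on every pair. Monotone functions are closed under composition, so each $\mathcal C_G$ is an architecture. The observation also shows that $\mathcal C_G$ is closed under restrictions.

The branch $B_{ab}$ is not monotone on $\{a,b\}$, as is seen by letting $y$ return $b$ and $z$ return $a$. By the observation it is monotone on every other pair. So $B_{ab}\in\mathcal C_G$ exactly when $\{a,b\}$ is not an edge, and the $\mathcal C_G$ are distinct.

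Now let $\mathcal C$ be any architecture. Let $G$ consist of the pairs on which all its members are monotone, so that $\mathcal C\subseteq\mathcal C_G$. We show by induction on $|A|\ge2$ that every $Z\in\mathcal C_G$ with labels in $A$ belongs to $\mathcal C$.

For $|A|\ge3$, each $Z|_{A\setminus\{c\}}$ lies in $\mathcal C$ by induction. Lemmas 4.6 and 4.2(a) give $Z\in\mathcal C$.

Let $A=\{\mathbf s,\mathbf f\}$. Two distinct runs agree up to some action and then give it different values. Order the runs lexicographically with $\mathbf f<\mathbf s$. We apply Lemma 4.4 with single runs as blocks, $P$ the runs of value $\mathbf s$ and $Q$ the others. For the run $p=(x_1=c_1,\dots,x_j=c_j)$, use the guard

$$x_1*_{c_1}\big(x_2*_{c_2}(\cdots(x_j*_{c_j}\mathsf S))\big).$$

On another run $q$ this stops at the first difference and returns the value of $q$ there. So it is safe on all runs, and succeeds exactly on the runs $q\ge p$.

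It remains to separate $p\in P$ from $q\in Q$ when $p<q$.

*Case 1: $A$ is an edge of $G$.* Extend $p$ to a state $w$ using $\mathbf f$, and extend $q$ to a state $w'$ using $\mathbf s$. Since $Z$ is monotone, $w\le w'$ is impossible. So some action returns $\mathbf s$ in $w$ and $\mathbf f$ in $w'$. This action belongs to both runs and separates them.

*Case 2: $A$ is not an edge of $G$.* Some member of $\mathcal C$ succeeds in $w$ and fails in $w'$, for $A$-valued states $w\le w'$. Identify its actions according to their pair of values in $(w,w')$. This gives $J(z_0,z_1,z_2)\in\mathcal C$ that succeeds on $(\mathbf f,\mathbf f,\mathbf s)$ and fails on $(\mathbf f,\mathbf s,\mathbf s)$.

Let $x$ be the first action on which $p$ and $q$ differ, so $x$ fails on $p$ and succeeds on $q$. On both runs, $x\to\operatorname{sel}(q)$ is safe and fails, and $x\;?\;\operatorname{sel}(p)$ is safe and succeeds. Hence

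$$J\big(x\to\operatorname{sel}(q),\ x,\ x\;?\;\operatorname{sel}(p)\big)$$

separates $p$ from $q$.

The two constant states show that $P$ and $Q$ are nonempty. So Lemma 4.4, after removal of constants, gives $V\in\mathcal C$ that is safe and returns the correct value on every run. The lists of values in the runs form a selection tree labelled by single actions. Lemmas 4.3 and 4.2(a) now give $Z\in\mathcal C$.

Thus $\mathcal C=\mathcal C_G$. Finally, for any graph $G$, the architecture generated by the branches on its non-edges has associated graph exactly $G$, so it equals $\mathcal C_G$. ∎

*Proof of Corollary 5.5.* The structures equivalent to expressions in the $*_i$ and $B_{ab}$ form an architecture. By Theorem 5.3 it contains every structure. An action not in the original structure is never ticked, by Lemma 3.2, so it can be renamed to one that is. By [1], essential complexity 1 characterises the $k$-BTs. In view of Corollary 5.4, it remains to show that these expressions have essential complexity at most 2.

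Consider $B_{ab}(Y_1,Y_2,Y_3)$, and let $y,z$ be the sources of $Y_2,Y_3$. Let $M$ be a module meeting two of the three parts. Its source lies in $Y_1$, and by symmetry we may assume it meets $Y_2$. Then $M$ contains $y$ and all predecessors of $y$, including a sink of $Y_1$. That sink has a $b$-arc to $z$. If $z\notin M$, the topologically last node of $M\cap Y_2$ violates the definition of a module. So $M$ contains $z$ and its predecessors.

If $Y_1\not\subseteq M$, the last node of $Y_1\setminus M$ has both an $a$-arc and a $b$-arc into $M$. Both must go to the source of $M$, which is impossible without parallel arcs. If an arc left $M$ inside $Y_2$, the last node of $M\cap Y_3$ would violate the definition, and symmetrically for $Y_3$. So $M$ is the whole structure. The three parts are therefore the maximal proper modules, and the quotient is a branch.

Any other expression with more than one node has the form $Y_1*_r\cdots*_rY_j$, where no $Y_i$ has top operator $*_r$. As in the proof of the characterisation of $k$-BTs in [1], the $Y_i$ give the longest path quotient, since none of them has an $r$-labelled path quotient. By induction, every quotient in the decomposition is a path or a branch. ∎

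### B.3 Section 6 proofs

*Proof of Theorem 6.2.* By Corollary 5.4, it suffices to prove that the following are equivalent for a repetition-free structure with labels in $\{\mathbf s,\mathbf f\}$:

1. it is monotone;
2. Algorithm 1 accepts for every topological order;
3. Algorithm 1 accepts for some topological order;
4. it is label-planar.

The time bound then follows by running the algorithm on each restriction. Clearly (2) implies (3).

*(3) and (4) are equivalent.* An accepting execution gives a drawing, built one node at a time from the top. Conversely, perturb a drawing so that the nodes have distinct heights. The arcs crossing successive horizontal lines form the lists $L_t$ of an accepting execution.

*(3) implies (1).* A run $p$ uses exactly one arc of each list $L_t$. Let $p_t$ be the position of that arc in the list. Step $t$ preserves the relative order of two runs unless both visit $v_t$. Hence:

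> $(\ast)$ If $p_{t-1}\le q_{t-1}$ and $p_t>q_t$, then both runs visit $v_t$, whose action succeeds on $p$ and fails on $q$.

If $p,q$ are the runs of states $w\le w'$, then $(\ast)$ gives $p_t\le q_t$ for all $t$. The order of the exits gives $\operatorname{val}(p)\le\operatorname{val}(q)$.

*(1) implies (2).* Let $\varphi_v$ be the Boolean function returned when execution starts at node $v$. To each arc assign the function of its head, or the corresponding constant if it is an exit. Each $\varphi_v$ is monotone, because it is obtained from the source's function by fixing the actions on a path to $v$.

By reverse topological induction, $\varphi_v$ depends on the action of $v$. Indeed, the induction hypothesis shows that later nodes have distinct nonconstant functions. Since there are no parallel arcs, the two arcs out of $v$ then have different functions.

We claim that the functions are pointwise nondecreasing along each $L_t$. Suppose this holds for $L_{t-1}$, and let $v=v_t$. The arcs into $v$ are exactly those with function $\varphi_v$, so they are consecutive. Let $\varphi^{\mathbf f}\le\varphi^{\mathbf s}$ be the functions of the two arcs out of $v$.

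No other function $\psi$ in the list depends on the action of $v$. Fixing that action shows that $\psi\le\varphi_v$ implies $\psi\le\varphi^{\mathbf f}$, and that $\varphi_v\le\psi$ implies $\varphi^{\mathbf s}\le\psi$. This proves the claim for $L_t$. For $L_n$, the claim says that the exits are correctly ordered. ∎

### B.4 Section 7 proofs

*Proof of Theorem 7.1, upper bound.* It suffices to treat two labels. The general case then follows by induction on $|A|$ from Lemmas 4.6 and 4.2(b), since restrictions remain repetition-free and monotone on every pair. Each additional label multiplies the size by $n^{O(\log n)}$.

So let $Z$ be repetition-free and label-planar, with lists $L_t$ and positions $p_t$ as above. Every list has length at most $h=n+1$. We allow constants, counting them as leaves, and bound two quantities together.

For $i\le j$, a *threshold test* $[i,e;j,\theta]$ is a BT that is safe on all runs with $p_i=e$, and succeeds on such a run exactly when $p_j\ge\theta$. Let $a_d$ be the largest size needed for a threshold test with $j-i\le2^d$.

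A *$d$-crossing* consists of nonempty sets of runs $P,Q$ and intervals $[i,j]$, $[i',j']$ of length at most $2^d$. We require the positions at the four endpoints to be constant on $P$ and constant on $Q$, and to satisfy

$$P_i=Q_i,\qquad P_j<Q_j,\qquad P_{i'}\le Q_{i'},\qquad P_{j'}>Q_{j'}.$$

So $P$ and $Q$ part in the first interval, and $P$ overtakes $Q$ in the second. Let $b_d$ be the largest size needed to separate $P$ from $Q$ in a $d$-crossing.

A one-step threshold test is a constant or a single action, so $a_0=1$. By $(\ast)$, $b_0=1$. Now let $d\ge1$.

*Bounding $a_d$.* To build $[i,e;j,\theta]$, let $m$ be an integer midpoint of $[i,j]$. Partition the runs with $p_i=e$ by the pair $(p_m,p_j)$, and order the blocks lexicographically. The block $(\alpha,\beta)$ has guard

$$[i,e;m,\alpha+1]\;?\;\big([i,e;m,\alpha]\to[m,\alpha;j,\beta]\big).$$

This is safe, because the last test is reached only when $p_m=\alpha$.

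Suppose a block $P'$ with $P'_j\ge\theta$ precedes a block $Q'$ with $Q'_j<\theta$. Then $P'_m<Q'_m$. So the two blocks form a $(d-1)$-crossing with intervals $[i,m]$ and $[m,j]$. Lemma 4.4 gives

$$a_d\le h^4(3a_{d-1}+b_{d-1}).$$

*Bounding $b_d$.* Given a $d$-crossing, let $m,m'$ be integer midpoints of its two intervals. The test $H=[i,P_i;j,Q_j]$ separates $Q$ from $P$.

Partition each of $P$ and $Q$ by $(p_m,p_{m'})$. List the blocks of $P$ lexicographically, followed by those of $Q$. For $X\in\{P,Q\}$, put

$$U^X_{\alpha\beta}=[i,X_i;m,\alpha+1]\;?\;\big([i,X_i;m,\alpha]\to[i',X_{i'};m',\beta]\big).$$

This is safe on $X$. The guard of block $(\alpha,\beta)$ is $H\;?\;U^P_{\alpha\beta}$ in $P$, and $H\to U^Q_{\alpha\beta}$ in $Q$.

Take blocks $P'\subseteq P$ and $Q'\subseteq Q$. If $P'_m>Q'_m$, the test $[i,P_i;m,P'_m]$ separates them. Otherwise we halve both intervals:

- replace $[i,j]$ by $[m,j]$ if $P'_m=Q'_m$, and by $[i,m]$ if $P'_m<Q'_m$;
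- replace $[i',j']$ by $[m',j']$ if $P'_{m'}\le Q'_{m'}$, and by $[i',m']$ otherwise.

This makes $P',Q'$ a $(d-1)$-crossing. There are at most $2h^2$ blocks, so Lemma 4.4 gives

$$b_d\le4h^4(a_d+4a_{d-1}+b_{d-1}).$$

The two inequalities imply $a_d,b_d\le h^{O(d)}$.

Taking $d=\lceil\log_2n\rceil$, the tests $[0,1;n,\theta]$ are safe on all runs and have size $n^{O(\log n)}$. Every exit is used by some run. So for $2\le\theta\le|L_n|$ these tests are nonconstant, and their constants can be removed.

One of these tests returns $\operatorname{val}(p)$, by the order of the exits. Querying them in turn identifies the exit of $p$, and so gives a selection tree with $O(n)$ vertices. Lemmas 4.3 and 4.2(b) give an equivalent BT of size $n^{O(\log n)}$. ∎

*Proof of Theorem 7.1, lower bound.* Let $d\ge1$, $m=2^d$ and $W=m^2$.

*The structure.* Draw horizontal lines numbered $0,\dots,m+1$ from the top. Place one point on line 0, $W$ points on each of lines $1,\dots,m$, and two points on line $m+1$. Number the points of each line from left to right. Join every point to every point of the next line by a segment, choosing positions so that no three segments share an interior point.

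Make each crossing a node. Replace each point of lines $0,\dots,m$ by a small planar binary tree, whose root receives the incoming segments and whose branches continue as the outgoing segments. Separate the segment ends on line $m+1$ slightly and treat them as exits. Give every node its own action, and label its left outgoing arc $\mathbf f$ and its right outgoing arc $\mathbf s$.

Two segments meet at most once, so there are no parallel arcs. A segment ending at the left bottom point leaves its last node on the left, and symmetrically on the right. So the structure $Z$ is label-planar, and by Theorem 6.2 it is equivalent to a BT. It has $O(mW^4)=O(m^9)$ nodes.

For $x,y\in\{1,\dots,W\}^m$, let $p^x$ be the run following the segments through $x_1,\dots,x_m$ to the right bottom point. Let $q^y$ be the run through $y_1,\dots,y_m$ to the left bottom point. For $1\le t\le m$, let $u_t(x,y)$ be 1 if $x_t\le y_t$ and 0 otherwise. Put $u_0=1$ and $u_{m+1}=0$.

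Say that a node has *level $t$* if it lies in a tree on line $t$ or is a crossing between lines $t$ and $t+1$. Suppose such a node succeeds on $p^x$ and fails on $q^y$. Then the two runs part or cross there, with $p^x$ leaving to the right. In either case,

$$u_t(x,y)=1\quad\text{and}\quad u_{t+1}(x,y)=0. \tag{3}$$

*Rectangles.* Let $T$ be a $k$-BT with $L$ leaves that returns the same value as $Z$ on $\{\mathbf s,\mathbf f\}$-valued states. On these states every other operator behaves like its left child, so we may assume that $T$ is a BT.

Extend each $p^x$ to a state using $\mathbf f$, and each $q^y$ using $\mathbf s$. We apply the Karchmer–Wigderson partition [12] to the pairs $(x,y)$. Starting at the root, split the rows at a Fallback according to a child that succeeds, and split the columns at a Sequence according to a child that fails.

This gives at most $L$ rectangles. In each, one action succeeds on every row and fails on every column. By the choice of extensions, that action lies on both runs. So each rectangle satisfies (3) throughout, for some $t\in\{0,\dots,m\}$.

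*The matrix.* A *move* on a set $I\subseteq\{1,\dots,m\}$ adds or removes an element $t$, provided that $t=m$ or $t+1\in I$. Let $\mathcal I$ consist of the sets reachable from $\varnothing$ through sets of size at most $d$.

We use the following result of [16], with the line reversed. Suppose site 0 is permanently occupied, all positive sites are initially empty, and a positive site may be toggled only while its predecessor is occupied. If at most $d$ positive sites are occupied at any time, then no site beyond $2^d-1$ is ever occupied. Since $m=2^d$, no member of $\mathcal I$ contains 1.

Define the real matrix

$$M(x,y)=\sum_{I\in\mathcal I}(-1)^{|I|}\prod_{t\in\{1,\dots,m\}\setminus I}u_t(x,y).$$

Up to sign, the term for $I$ is a Kronecker product of $|I|$ all-ones matrices and $m-|I|$ invertible triangular matrices, each of order $W$. Its rank is $W^{m-|I|}$.

The term for $\varnothing$ has rank $W^m$. Group the other terms by $\min I$. Each group has a common all-ones factor, so its sum has rank at most $W^{m-1}$. Therefore

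$$\operatorname{rank}M\ge W^m-mW^{m-1}\ge W^m/2.$$

Now restrict $M$ to a rectangle satisfying (3). If $t=0$, every term vanishes, because it contains the factor $u_1$.

If $t\ge1$, discard the terms containing the zero factor $u_{t+1}$; there are none when $t=m$. Toggling $t$ is a legal move on every remaining set. Since $u_t=1$, the terms for $I$ and $I\cup\{t\}$ cancel whenever $t\notin I$ and both sets lie in $\mathcal I$. A remaining set lacks its partner only if it has size $d$. So the restriction has rank at most

$$\binom mdW^{m-d}\le W^m/m^d.$$

Rank is subadditive over the rectangles, so $L\ge m^d/2=\tfrac12m^{\log_2m}$. For large $n$, take $m$ to be the largest power of two for which $Z$ has at most $n$ nodes. Then $m=\Omega(n^{1/9})$, and $L\ge n^{\Omega(\log n)}$. ∎

## References

[1] O. Biggar, M. Zamani and I. Shames. On modularity in reactive control architectures, with an application to formal verification. *ACM Transactions on Cyber-Physical Systems*, 2022. arXiv:2008.12515.

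[2] O. Biggar, M. Zamani and I. Shames. A principled analysis of Behavior Trees and their generalisations. arXiv:2008.11906, 2020.

[3] O. Biggar, M. Zamani and I. Shames. An expressiveness hierarchy of Behavior Trees and related architectures. *IEEE Robotics and Automation Letters*, 2021. arXiv:2104.07919.

[4] M. Colledanchise and P. Ögren. *Behavior Trees in Robotics and AI: An Introduction*. CRC Press, 2018.

[5] J. A. Bergstra, A. Ponse and D. J. C. Staudt. Short-circuit logic. arXiv:1010.3674.

[6] F. Guzmán and C. C. Squier. The algebra of conditional logic. *Algebra Universalis* 27, 1990.

[7] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[8] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143, 1975.

[9] A. Peder. *Superpositional Graphs and Finding the Description of Structure by Counting Method*. PhD thesis, supervised by M. Tombak, University of Tartu, 2010.

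[10] T. Sasao and J. T. Butler. Planar decision diagrams for multiple-valued functions. *Multiple-Valued Logic* 1, 1996.

[11] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.

[12] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3, 1990.

[13] M. Grigni and M. Sipser. Monotone separation of logarithmic space from logarithmic depth. *Journal of Computer and System Sciences* 50, 1995.

[14] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10, 1990.

[15] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. *FOCS*, 2020. arXiv:2001.02144.

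[16] F. Chung, P. Diaconis and R. Graham. Combinatorics for the East model. *Advances in Applied Mathematics* 27, 2001.

[17] C. Böhm and G. Jacopini. Flow diagrams, Turing machines and languages with only two formation rules. *Communications of the ACM* 9, 1966.
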